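# Error-and-Erasure Decoding of Spatially Coupled BCH Codes up to the MAP Threshold at High Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marking unreliable bits as erasures improves the iterative decoding of product-like codes, but the usual decoders gain less than the capacity does. We show that at high rates almost none of this loss is due to the codes. We consider spatially coupled ensembles in which each bit lies in two $t$-error-correcting BCH codes, with fixed $t\ge3$, long component codes, wide coupling and long chains. We determine their MAP threshold on the error-and-erasure channel and attain it, miscorrections included, with a finite message alphabet. Efficiency is measured by the ratio of the least possible redundancy to the actual one. It can approach 1 exactly when erasures cause at least an explicit share of the equivocation, about 51.4% for $t=3$. On the binary-input Gaussian channel, $t=3$ gives a limiting efficiency above 0.9996 relative to the best symmetric three-level quantizer, whereas the usual error-and-erasure decoders give 0. If the soft values of erased bits are kept, the efficiency relative to the unquantized channel approaches 1. The component decoder is considerably more expensive than bounded distance decoding.

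## I. Introduction

Product and staircase codes [1] suit high-speed links because their component decoders exchange only hard decisions. Jian, Pfister and Narayanan [2] showed that little is lost in this way on the binary symmetric channel. For a code of rate $R$ that is decodable on a channel of capacity $C$, call $(1-C)/(1-R)$ the *efficiency*. They proved that spatially coupled ensembles with BCH component codes approach efficiency 1 as the component length $n$ and the correction capability $t$ both grow. For erasures alone, deterministic constructions were analyzed in [3].

A third quantizer level recovers part of the capacity that hard decisions give away. Rapp and Schmalen [4] derived density evolution (DE) for this channel and two error-and-erasure decoders. Their gains stay below the capacity gain, and their best quantizer differs from the one that maximizes capacity. Later work has refined the analysis [5] and obtained larger gains from reliability scores or finer quantization [6]–[8]. These results concern particular decoders. To our knowledge, neither the best possible threshold of these codes on the ternary channel nor a way of reaching it has been known. Coupled LDPC codes do achieve capacity on this channel [9], but with real-valued messages and growing variable node degrees.

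In this paper, we settle both questions for the ensembles of [2] in the high-rate limit with wide coupling, for every fixed $t\ge3$. The threshold of maximum a posteriori (MAP) decoding is given by a densest-subgraph problem, and a decoder with finitely many message values attains it (Theorem 1). If erasures cause slightly more than half of the equivocation, this threshold is the Shannon limit (Theorems 2 and 3). Thus, in contrast to [2], $t$ need not grow. If $t$ may grow, three message values suffice for any mixture of errors and erasures. Theorem 4 gives the consequences for the Gaussian channel.

Two observations lead to the decoder. First, a component code has about $t\log_2n$ parity bits. Locating an error uses $\log_2 n$ of them and filling an erasure uses one, whereas the classical rule $2D+E<d$ charges half an error per erasure. Second, a component whose spare parity bits cannot locate an error can still narrow down its position. Its neighbors can then finish the task, so two components share the cost of one error.

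The resulting recursion is the load-balancing recursion of Hajek [10] and Anantharam and Salez [11], with an additional term for the erasures. Our treatment of coupling adapts the potential and area arguments of [12], [13]. A link between coupling and such density thresholds appears in hashing [14].

## II. Background

### A. Codes

The component code $\mathcal C$ is a possibly shortened binary BCH code, or its even-weight subcode, of length $n$. With $\nu=\lceil\log_2(n+1)\rceil$, it has $r\in\{t\nu,t\nu+1\}$ parity checks and minimum distance at least $2t+1$. Throughout, $t\ge3$ is fixed as $n\to\infty$.

We use the $(\mathcal C,m,L,w)$ spatially coupled generalized LDPC ensemble [2, Def. 2]. It has $L$ groups of $mn/2$ variable nodes (VNs) of degree 2, and $L+w-1$ groups of $m$ constraint nodes (CNs) defined by $\mathcal C$. The edges of VN group $i$ are divided evenly and at random among the sockets of CN groups $i,\dots,i+w-1$. The remaining sockets carry known zeros. The design rate $R$ satisfies

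$$1-R=\frac{2r}{n}\cdot\frac{L+w-1}{L}. \tag{1}$$

The ensemble used for staircase codes in [4] has $w=2$. We say that decoding *succeeds* if the ensemble-average bit error probability tends to 0 when first $m$ and then the number of iterations tend to infinity.

### B. Error-and-Erasure Decoding

*1) Channel:* Each bit is independently inverted with probability $\delta$ and erased with probability $\epsilon$. Its received value is $r_j\in\{0,?,1\}$. We assume

$$n\delta\to\alpha>0,\qquad n\epsilon/\nu\to\beta>0. \tag{2}$$

With the binary entropy function $h$, the equivocation is then

$$1-C=\epsilon+(1-\epsilon)\,h\!\left(\frac{\delta}{1-\epsilon}\right)=(\alpha+\beta+o(1))\frac{\nu}{n}. \tag{3}$$

For $L\gg w$, the Shannon limit is therefore $\alpha+\beta=2t$.

*2) Decoder:* We introduce a decoder with an integer resolution $q\ge1$ and a margin $\eta\in(0,1/8]$. Each CN knows the received values of its bits.

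- On an erased bit, a message is "?" or a *hard value* 0 or 1.
- On an unerased bit, a message is a *price* $\theta\in\{0,1/q,\dots,1\}$ for inverting it. Price 0 is read as the hard value $1-r_j$.

The initial messages are "?" and price 1. Known zeros always carry the hard value 0. A VN forwards each incoming message to its other CN.

To compute its output at socket $k$, a CN uses the messages at the sockets $j\ne k$. Let $E$ be the number of "?" among them. A codeword $\mathbf c\in\mathcal C$ is *admissible* if it agrees with all hard values among them. Its cost is

$$\operatorname{cost}(\mathbf c)=\frac1q\left\lceil q\left(\frac E\nu+\eta\right)\right\rceil+\sum_{j\ne k:\ r_j\ne ?,\ c_j\ne r_j}\theta_j. \tag{4}$$

Write $[x]_0^1=\min\{1,\max\{0,x\}\}$.

- If $r_k=\,?$, consider the admissible codewords of cost at most $t$. If there is at least one and all agree at $k$, their common bit is sent. Otherwise "?" is sent.
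- If $r_k\ne\,?$, the price sent is the minimum of $[\operatorname{cost}(\mathbf c)+1-t]_0^1$ over admissible codewords with $c_k\ne r_k$. It is 1 if there is none.

At the end, each VN selects one of its two incoming messages at random. It outputs the hard value if the message is one, and $r_j$ otherwise. An output "?" counts as an error.

*Remark.* For $q=1$, this is ternary message passing. In general, a price $\theta$ indicates that the sender has narrowed an error down to roughly $n^\theta$ positions. The update resembles min-sum decoding, and sums of scores over inverted bits are also used in [7] to detect miscorrections.

*Remark.* The update can be computed by listing the sets of positively priced bits of total price at most $t$ and solving linear systems for the erasures. There are at most $(n+1)^{qt}$ such sets. The count in Appendix A shows that their expected number is $O(n^t)$.

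### C. Dense Subgraphs

Let $J\sim\operatorname{Poisson}(\alpha)$. For a random variable $M\in[0,1]$, let $M',M_1,M_2,\dots$ be independent copies and $S=M_1+\dots+M_J$. For $\tau\in\mathbb R$, define

$$\Phi(\tau)=\max\left\{\frac\alpha2\,\mathbb P(M+M'>1)-\tau\,\mathbb P(S>\tau)\ :\ M\overset d=[S+1-\tau]_0^1\right\}. \tag{5}$$

We use the following result of Anantharam and Salez [11, Theorems 1 and 2], stated there in terms of balanced loads. Suppose that graphs on $N\to\infty$ vertices converge locally to the Poisson($\alpha$) Galton–Watson tree and that their average degree tends to $\alpha$. If $e(U)$ is the number of edges inside a vertex set $U$, then

$$\frac1N\max_U\big(e(U)-\tau|U|\big)\to\Phi(\tau). \tag{6}$$

In particular, $\Phi$ is nonnegative, nonincreasing and 1-Lipschitz. We define the *load* of the channel as

$$\lambda=\lambda(\alpha,\beta)=\sup\left\{\tau+\sqrt{2\beta\,\Phi(\tau)}\ :\ \Phi(\tau)>0\right\}. \tag{7}$$

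Informally, $\lambda\nu$ is the largest noise entropy per CN that is confined to a set of CNs.

## III. Density Evolution

The decoder commutes with the addition of a codeword, so we assume that the all-zero word is sent. It is also extrinsic, so standard DE applies as $m\to\infty$ [15], [2]. The pairs (received value, message) entering a CN of group $i$ are i.i.d. A pair comes from CN group $i+d$ with probability

$$\kappa_d=(w-|d|)_+/w^2,$$

except that near the boundary some pairs are replaced by known zeros.

### A. Miscorrections

We divide the pairs into three classes and give each pair a weight $\omega$.

| Class | Pairs | Weight |
|---|---|---|
| ideal | hard value 0; correctly received bit with price 1 | $0$ |
| undecided | erased bit with "?"; erroneous bit with positive price | $1$ |
| misleading | erased bit with hard value 1 | $1$ |
| misleading | correctly received bit with price $\theta<1$ | $2^{-\nu\theta}$ |

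For a given iteration, let $u=n\,\mathbb P(\text{undecided})$ and $f=n\,\mathbb E[\omega;\text{misleading}]$, each maximized over the sending CN group. A prime on these quantities denotes the next iteration. Put $\zeta=2^{-\eta\nu/2}$.

**Lemma 1.** *For all sufficiently large $n$ and in every iteration, $f'\le\zeta\min\{1,u+f\}$. For each socket $k$, the same bound holds for the probability that an admissible codeword has $c_k=1$ and cost at most $t$.*

*Proof:* See Appendix A.

### B. High-Rate Limit

A *state* is a function $x(\theta)=\mathbb P(M\ge\theta)$ on $(0,1]$, where $M\in[0,1]$. To a state we attach the random variable $X=S+\beta x(1)$, with $S$ as in Sec. II-C. For a real number $t'>2$, let $\Gamma x$ be the state of $[X+1-t']_0^1$:

$$(\Gamma x)(\theta)=\mathbb P(X\ge t'-1+\theta).$$

The map $\Gamma$ is monotone. Set $x_i^{(\ell)}=0$ for $i\le0$. For $i\ge1$, set $x_i^{(0)}=1$ and

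$$x_i^{(\ell+1)}=\Gamma z_i^{(\ell)},\qquad z_i^{(\ell)}=\sum_d\kappa_d\,x_{i+d}^{(\ell)}. \tag{8}$$

**Lemma 2.** *Let $2\eta+1/q\le t-t'$. For fixed $\ell$, the messages sent by CN group $i$ in iteration $\ell$ satisfy*

$$\limsup_{n\to\infty}\mathbb P(\text{price}\ge\theta\mid\text{error})\le x_i^{(\ell)}(\theta),\qquad \limsup_{n\to\infty}\mathbb P(?\mid\text{erasure})\le x_i^{(\ell)}(1).$$

*Proof:* See Appendix B.

**Lemma 3.** *If $t'>\max\{\lambda,2\}$ and $w$ is sufficiently large, then $x_i^{(\ell)}(\theta)\to0$ as $\ell\to\infty$ for all $i$ and $\theta>0$.*

*Proof:* See Appendix C.

### C. Convergence at Finite Length

Lemmas 2 and 3 make the error probability small. It remains to show that it tends to zero for fixed $n$. Let $\psi$ be the largest conditional probability of an undecided pair, given an error or given an erasure, over all CN groups.

**Lemma 4.** *There is $\psi_0>0$, independent of $n$, such that the following holds for all sufficiently large $n$. If $\psi\le\psi_0$ in some iteration, then decoding succeeds.*

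*Proof:* See Appendix D.

## IV. Results

### A. Noise Threshold

**Theorem 1.** *Fix $t\ge3$ and assume (2).*

*a) Suppose that $\max\{\lambda,2\}<t-1/q$. There are $\eta$ and $w_0$ such that, for every $w\ge w_0$ and every $L$, decoding succeeds for all sufficiently large $n$. In particular, some $q$ works whenever $\lambda<t$, and ternary messages work if $t\ge4$ and $\lambda<t-1$.*

*b) Suppose that $\lambda>t$. There is $c>0$ such that, for every $w$, every $L\ge w/c$ and all sufficiently large $n$, the bit error probability of MAP decoding has limit inferior at least $c/n$ as $m\to\infty$.*

*Proof:* For a), choose $t'$ strictly between $\max\{\lambda,2\}$ and $t-1/q$, and choose $\eta$ as in Lemma 2. By Lemma 3, there is an $\ell$ with $x_i^{(\ell)}(1/q)<\psi_0$ for all $i\le L+w-1$. Positive prices are at least $1/q$, so Lemma 2 gives $\psi\le\psi_0$ for large $n$. Lemma 4 then applies. For b), see Appendix E. ∎

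The next theorem evaluates the load. Let $g=1-e^{-\alpha}$ be the limiting fraction of CNs that see an error.

**Theorem 2.** *For all $\alpha,\beta>0$,*

$$\frac12\max\left\{\alpha+\beta,\ \frac\alpha g+\beta g\right\}\le\lambda\le\frac{\alpha+\beta}2+1+\sqrt{\alpha+1}. \tag{9}$$

*If $t\ge3$ is an integer and $\alpha\le t$, then*

$$\lambda<t\iff \alpha+\beta<2t\quad\text{and}\quad\frac\alpha g+\beta g<2t. \tag{10}$$

*Proof:* See Appendix F.

The first condition in (10) is the Shannon limit of the whole code. The second is the Shannon limit of the part formed by the CNs that see an error.

### B. Comparison with Capacity

Call $\epsilon/(1-C)$ the *erasure share* of a channel. Let $\alpha_t$ be the unique solution of $\alpha+\alpha/(1-e^{-\alpha})=2t$, and put $\sigma_t=1-\alpha_t/(2t)$. Then $\alpha_3\approx2.917$ and $\sigma_3<0.514$.

**Theorem 3.** *Fix $\gamma>0$. Consider a sequence of channels with $\delta,\epsilon\to0$ whose erasure share tends to $\sigma\in(0,1)$.*

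*a) If $t\ge3$ and $\sigma\ge\sigma_t$, there are fixed $q,\eta,w,L$ such that all but finitely many of the channels admit a length $n$ for which decoding succeeds with efficiency at least $1-\gamma$.*

*b) For every $\sigma$, the same holds with ternary messages if $t$ is sufficiently large in terms of $\gamma$.*

*c) If $\sigma<\sigma_t$, the MAP threshold on the ray $\beta/(\alpha+\beta)=\sigma$ lies strictly below the Shannon limit.*

*Proof:* For any $(\alpha,\beta)$ on the ray, the choice $n=\lfloor\alpha/\delta\rfloor$ gives (2). By (1) and (3), the efficiency tends to $\frac{\alpha+\beta}{2t}\cdot\frac L{L+w-1}$.

The quantity $\alpha/g+\beta g$ increases strictly and continuously along the ray. At the point with $\alpha+\beta=2t$, it is at most $2t$ exactly when $\alpha/g\le\beta$, that is, when $\sigma\ge\sigma_t$. Now (9) gives c).

If $\sigma\ge\sigma_t$, all earlier points on the ray have $\alpha<\alpha_t<t$ and satisfy (10). Theorem 1 with $L\gg w$ gives a).

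For b), take $\alpha+\beta=2t-4-2\sqrt{2t+1}$. Then $\lambda<t-1$ by (9), and $(\alpha+\beta)/(2t)\to1$. ∎

### C. Gaussian Channel

As in [4], let the bits be sent as $\pm1$ over an AWGN channel, and let outputs in $[-T,T]$ be erased. Let $C_3$ be the capacity for the best $T$, and $C_\infty$ the capacity without quantization.

We also consider a *soft variant* of our decoder. It uses the same messages, but each CN keeps the channel outputs $y_j$ of its erased bits. In (4), it replaces $E$ by

$$I(\mathbf c)=-\sum_{j\ne k:\ \text{message ?}}\log_2\mathbb P(c_j\mid y_j).$$

**Theorem 4.** *Fix $t\ge3$ and $\gamma>0$. In a) and b), the parameters $q,\eta,w,L$ depend only on $t$ and $\gamma$, the ratio $E_{\mathrm s}/N_0$ is any sufficiently large value, and $T$ and $n$ are chosen for it.*

*a) The decoder of Sec. II-B succeeds at a rate with*
$$\frac{1-C_3}{1-R}\ge2\sqrt{\sigma_t(1-\sigma_t)}-\gamma.$$
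*For $t=3$, the first term on the right exceeds $0.9996$.*

*b) The soft variant succeeds at a rate with $(1-C_\infty)/(1-R)\ge1-\gamma$.*

*c) If either decoder of [4] (EaED or EaED+) succeeds, for any $T$, $w$ and $L$, then, as $R\to1$,*
$$\frac{1-C_3}{1-R}=O\!\left(\Big(\log\frac1{1-R}\Big)^{-1/2}\right).$$

*Proof:* See Appendix G.

*Remark.* The quantizer that maximizes capacity has limiting erasure share $1/2$, and the one used in a) has share $\sigma_t$. The two quantizers, which differ markedly in [4], therefore nearly coincide for the new decoder.

## V. Conclusions & Outlook

For fixed $t\ge3$, we found the high-rate MAP threshold of coupled BCH ensembles on the error-and-erasure channel and reached it, under wide coupling, with finitely many message values. Once erasures are frequent enough, triple-error-correcting component codes approach the Shannon limit.

The results are asymptotic and give no estimate of the gain at practical lengths. Achievability is not shown for $w=2$ or for deterministic staircase codes. We also do not know whether ternary messages reach the MAP threshold for fixed $t$, or whether the CN update can be made about as cheap as bounded distance decoding.

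## Appendix A: Proof of Lemma 1

Initially $f=0$, so by induction we may assume $f\le1$. Fix a socket $k$ and $\Theta\in[0,t]$. Let $P_\Theta$ be the probability that an admissible codeword has $c_k=1$ and cost at most $\Theta$. We claim that

$$P_\Theta\le K(u+f)\,2^{\nu(\Theta-t-\eta)},\qquad K=t!\,4^te^{\alpha+3}. \tag{11}$$

Draw the $n-1$ incoming pairs first, and then place them in the sockets by a uniform permutation. Call a set $A$ of pairs *feasible* if the word with ones exactly at $A$ and $k$ agrees with the hard values and has cost at most $\Theta$. Feasibility does not depend on the permutation.

*Probability of forming a codeword.* Let $|A|=s$. For $s<2t$, the word is not a codeword. For $s\ge2t$, two codewords of weight $s+1$ with $c_k=1$ cannot share $s-t$ further ones, because their distance exceeds $2t$. For $s\le n/2$, the probability that $A$ gives a codeword is thus at most

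$$\frac{\binom{n-1}{s-t}}{\binom st\binom{n-1}s}=\binom{n-1-s+t}t^{-1}\le t!\,4^t\,2^{-\nu t}.$$

*Number of feasible sets.* Give pair $j$ the value

- $v_j=2^{-\nu\theta}$ if it is a correctly received bit with price $\theta\in[0,1]$,
- $v_j=0$ if it carries the hard value 0,
- $v_j=n^{-1/2}$ if it carries "?", and
- $v_j=1$ otherwise.

Let $A'$ be $A$ without its pairs carrying "?". By (4), feasibility implies

$$1\le2^{\nu(\Theta-\eta)}\,2^{-E}\prod_{j\in A'}v_j. \tag{12}$$

A feasible set with $s\ge2t$ contains a pair that is not ideal, since otherwise its cost is at least $2t$. Sum (12) over such a pair, over the at most $2^E$ choices at the pairs carrying "?", and over $A'$. The number of these feasible sets is at most $2^{\nu(\Theta-\eta)}W$, where

$$W=\sum_j\omega_j\prod_{i\ne j}(1+v_i).$$

Given the pairs, the probability in question is therefore at most $t!\,4^t\,2^{\nu(\Theta-t-\eta)}W$, provided that no feasible set has more than $n/2$ elements.

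If one does, all but $qt$ of its elements have $\omega_j=1$ and $v_j\ge n^{-1/2}$. Then $W\ge(1+n^{-1/2})^{n/3}$, so for large $n$ the bound exceeds 1 and holds trivially.

Finally, $n\,\mathbb Ev_j\le n2^{-\nu}+f+n\delta+\sqrt n\,\epsilon\le\alpha+3$. Independence gives $\mathbb EW\le(u+f)e^{\alpha+3}$, which proves (11).

*Outgoing messages.* A correctly received bit gets price $\theta<1$ with probability at most $P_{t-1+\theta}$. An erased bit gets the hard value 1 with probability at most $P_t$. Hence

$$\max\{f',P_t\}\le K(q+n\epsilon)\,2^{-\eta\nu}(u+f).$$

Both $n\epsilon$ and $u\le n(\delta+\epsilon)$ are bounded by a polynomial in $\nu$. The right side is therefore at most $\zeta\min\{1,u+f\}$ for large $n$. ∎

## Appendix B: Proof of Lemma 2

The claim is trivial for the initial messages. Suppose that it holds for $\ell$, and put $z=z_i^{(\ell)}$. An incoming pair is an error of price at least $\theta$ with probability at most $\delta(z(\theta)+o(1))$. It carries "?" with probability at most $\epsilon(z(1)+o(1))$.

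Pass to a subsequence on which the expected numbers of errors at the $q$ positive prices converge. These numbers then converge in total variation to independent Poisson variables. The limiting total price of the errors is stochastically dominated by the sum $S$ attached to $z$. By Chebyshev's inequality, $E/\nu\le\beta z(1)+\eta$ with probability $1-o(1)$.

By Lemma 1, with probability $1-o(1)$, no incoming hard value is 1 and no admissible codeword of cost at most $t$ has $c_k=1$. Outside an event of vanishing probability, the zero word is thus admissible and, under a suitable coupling,

$$\operatorname{cost}(\mathbf 0)\le X+2\eta+1/q\le X+t-t'.$$

A price of at least $\theta$ on an erroneous bit then requires $X\ge t'-1+\theta$. A "?" on an erased bit requires $X\ge t'$. ∎

## Appendix C: Proof of Lemma 3

For a state $x$, put $G(x)=\mathbb E(X-t')_+$. Define the symmetric bilinear form

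$$B(x,\tilde x)=\alpha\int_0^1x(\theta)\,\tilde x(1-\theta)\,d\theta+\beta\,x(1)\tilde x(1).$$

*Step 1: an increment bound.* For states $z\le\tilde z$, we have

$$G(\tilde z)-G(z)\ge B(\tilde z-z,\Gamma z). \tag{13}$$

Indeed, raising the constant term of $X$ increases $G$ by at least $\beta(\tilde z(1)-z(1))\,\mathbb P(X\ge t')$. Next, move the law of the summands linearly from $z$ to $\tilde z$. The resulting variables $X_s$, $0\le s\le1$, dominate $X$ stochastically. Differentiating the compound Poisson expectation gives

$$\frac d{ds}\mathbb E(X_s-t')_+=\alpha\int_0^1(\tilde z-z)(\theta)\,\mathbb P(X_s+\theta\ge t')\,d\theta.$$

The probability in the integral is at least $(\Gamma z)(1-\theta)$, which proves (13).

*Step 2: summation along the chain.* By induction, $x_i^{(\ell)}$ is nonincreasing in $\ell$ and nondecreasing in $i$. Since states and $\Gamma$ are defined by closed inequalities, $\Gamma$ commutes with decreasing limits. The limits $x_i$ and $z_i$ therefore satisfy $x_i=\Gamma z_i$ for $i\ge1$, and $x_i\le\Gamma z_i$ for all $i$.

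Put $\Delta_i=x_i-x_{i-1}\ge0$ and $x_\infty=\lim_ix_i$. Summing (13) gives

$$\lim_{i\to\infty}G(z_i)\ge\sum_iB(z_i-z_{i-1},x_{i-1})=\sum_{j,k}B(\Delta_j,\Delta_k)\sum_{d<j-k}\kappa_d.$$

The coefficients of $(j,k)$ and $(k,j)$ add up to $1-\kappa_{j-k}\ge1-1/w$. All terms are nonnegative, and $B(x_\infty,x_\infty)\le\alpha+\beta$. Hence

$$\Psi:=\lim_{i\to\infty}G(z_i)-\frac12B(x_\infty,x_\infty)\ge-\frac{\alpha+\beta}{2w}. \tag{14}$$

*Step 3: the far end of the chain.* The laws described by $x_i$ increase to the law of some $M$. Put $y=x_\infty(1)$, $F=\beta y$ and $\tau=t'-F$. Passing to the limit gives

$$M\overset d=[S+1-\tau]_0^1,\qquad y\ge\mathbb P(S>\tau),$$

$$\Psi=\mathbb E(S-\tau)_+-\frac\alpha2\,\mathbb E(M+M'-1)_+-\frac{F^2}{2\beta}.$$

Realize $M'$ as $[S+1-\tau]_0^1$, independently of $M$. If $M>0$, then $S+M>\tau$ is equivalent to $M+M'>1$. The Poisson size-bias identity and symmetry yield

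$$\mathbb E[S;S>\tau]=\alpha\,\mathbb E[M;M+M'>1]=\frac\alpha2\,\mathbb E(M+M'-1)_++\frac\alpha2\,\mathbb P(M+M'>1).$$

Comparing with (5), we obtain

$$\Psi\le\Phi(t'-F)-\frac{F^2}{2\beta}. \tag{15}$$

*Step 4: conclusion.* If $M=0$, all $x_i$ vanish and we are done. Otherwise, we show that $F\ge F_0$ for some $F_0>0$ independent of $w$.

We may assume $F\le t'-2$. Then $M$ is stochastically at most $(S-1)_+$. Moreover, $(S-1)_+\le\sum_{i<j}M_iM_j$, as can be checked on $\{0,1\}^J$ by multilinearity. Thus $\mathbb EM\le(\alpha\mathbb EM)^2/2$, so $\mathbb EM\ge2\alpha^{-2}$ and $\mathbb P(M\ge\alpha^{-2})\ge\alpha^{-2}$. It follows that

$$y\ge\mathbb P(S>t')\ge\mathbb P\big(\operatorname{Poisson}(1/\alpha)>\alpha^2t'\big)>0,$$

which gives $F_0$.

Since $\lambda<t'$, definition (7) shows that the right side of (15) is negative for every $F>0$. By continuity, it is bounded away from zero on $[F_0,\beta]$. For large $w$, this contradicts (14). ∎

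## Appendix D: Proof of Lemma 4

Suppose that no incoming hard value is 1, that at most one erroneous input has positive price, and that $E\le\nu/2$. Then the zero word is admissible and has cost at most $2\le t-1$. The output on an erroneous or erased bit is therefore ideal, unless the event of Lemma 1 occurs.

For a sufficiently small constant $\psi_0$ and $\psi\le\psi_0$,

$$\mathbb P(E>\nu/2)\le2^{-\nu/8}\,\mathbb E\,2^{E/4}\le2^{-\nu/8}e^{O(\psi\nu)}\le2^{-\nu/16}\le\zeta. \tag{16}$$

Since $f\le\zeta$, decreasing $\psi_0$ if necessary gives

$$\psi'\le(n\delta\psi)^2+3\zeta\le\psi/2+3\zeta.$$

Hence $\psi\le7\zeta$ from some iteration on. With $D=n(\delta+\epsilon)$, we then have $u\le7D\zeta$.

The conditions in the first paragraph also hold if no hard value is 1 and at most one input is undecided. Therefore

$$u'\le D\big(u^2+f+\zeta(u+f)\big),\qquad f'\le\zeta(u+f).$$

Because $D^2\zeta\to0$, for large $n$ these give $u'\le u/4+2Df$ and

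$$u'+8Df'\le\tfrac12(u+8Df).$$

So $u$ and $f$ tend to zero. The bit error probability is $O((u+f)/n)$ and tends to zero as well. ∎

## Appendix E: Proof of Theorem 1b)

By (7), there is $F\ge0$ with

$$\gamma:=\Phi(t-F)-\frac{F^2}{2\beta}>0.$$

It suffices to treat sequences with $n\to\infty$ and $m$ growing sufficiently fast.

First close the chain into a cycle with $L+w-1$ groups of each type. The original code is obtained by shortening $w-1$ VN groups. Let $N$ be the number of CNs, and regard each bit as an edge between two CNs. The graph of erroneous bits converges locally, in probability, to the Poisson($\alpha$) tree. Let $U$ maximize $e(U)-(t-F)|U|$ in this graph, and put $s=|U|/N$.

Condition on the erroneous bits and their sockets, which determine $U$. With high probability, they occupy a vanishing fraction of the sockets in each group. Up to $o(1)$ in total variation, any other bit of VN group $i$ thus joins two independent uniform CNs of groups $i,\dots,i+w-1$. Let $E_U$ be the number of erased bits with both ends in $U$. Jensen's inequality over $i$ gives

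$$\mathbb E\,E_U\ge\frac{\beta\nu N}2\big(\mathbb Es^2-o(1)\big).$$

Fill the erasures with fair coins, and let $Z$ be the resulting binary noise word. All entropies below are conditioned on the code and the erased positions. For a uniform codeword, the equivocation equals $H(Z)-H(\text{syndrome})$.

The syndrome is determined by three objects:

- the set $U$, which takes $N$ bits;
- the syndromes of the CNs in $U$, which take $r|U|$ bits;
- the values of $Z$ on the edges not inside $U$.

The last object takes one bit per erasure and, by concavity of $h$, at most $\nu$ bits per error on average, plus $O(N)$. By (3), $H(Z)$ is one bit per erasure and $\nu$ bits per error on average, up to $o(\nu N)$. The equivocation is therefore at least

$$\mathbb E\big[\nu\,e(U)+E_U-t\nu|U|\big]-o(\nu N)\ge(\gamma-o(1))\,\nu N.$$

Here we used $\beta s^2/2\ge Fs-F^2/(2\beta)$ and (6).

Shortening amounts to revealing $Z$ on $w-1$ groups. By (3), this lowers the equivocation by at most $(\alpha+\beta+o(1))\,\nu Nw/(2L)$. For $L\ge(\alpha+\beta)w/\gamma$, at least $(\gamma/2-o(1))\nu N$ remains.

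By Fano's inequality, the bit error probability $P_{\mathrm b}$ satisfies $\frac{nN}2h(P_{\mathrm b})\ge(\gamma/2-o(1))\nu N$. Hence $nP_{\mathrm b}\ge\gamma-o(1)$. ∎

## Appendix F: Proof of Theorem 2

We apply (6) to the random graph $G(N,\alpha/N)$.

### A. The Bounds (9)

Taking for $U$ all vertices, or all non-isolated vertices, gives $\Phi(\tau)\ge\alpha/2-\tau y$ for $y\in\{1,g\}$. Inserting $\tau=\alpha/(2y)-\beta y/2$ in (7) proves the lower bound.

For the upper bound, let $\tau_0>\alpha/2+1+\sqrt{\alpha+1}$ and $b=\alpha/(2\tau_0)$. Then $\tau_0(1-b)^2/2>1$ and $\tau_0(1-b)>1$. By Chernoff's bound, a given set of $sN$ vertices spans at least $\tau_0sN$ edges with probability at most

$$\exp\!\Big(-\tau_0sN\big(\ln\tfrac1{bs}-1+bs\big)\Big)\le\exp\!\Big(-\tau_0sN\big(\tfrac{(1-b)^2}2+(1-b)\ln\tfrac1s\big)\Big).$$

There are at most $\exp(sN(1+\ln\frac1s))$ such sets. A union bound excludes all sets with more than $\sqrt N$ vertices, and smaller sets span $o(N)$ edges. Thus $\Phi(\tau_0)=0$ and $\Phi(\tau)\le(\tau_0-\tau)_+$. By (7) and the AM–GM inequality, $\lambda\le\tau_0+\beta/2$.

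### B. The Equivalence (10)

Necessity follows from (9). For sufficiency, we use two inequalities for integers $t\ge3$, proved in the next subsection. Write $p_k$ and $P_k$ for the probability mass function and the distribution function of a Poisson variable.

- (P1) For every mean $\mu>0$, we have $t(1-P_{t-2})<\mu$.
- (P2) For mean $t$ and $1\le k\le2t-3$, we have $p_k\le P_k(1-P_k)$.

Let $\tau\ge t-1$, let $M$ be a fixed point in (5), and put $a=\mathbb P(M>0)$. The event $S>\tau-1$ requires at least $t-1$ positive summands. If $a>0$, then (P1) with $\mu=\alpha a$ gives $a<\alpha a/t\le a$, which is impossible. Hence $\Phi(\tau)=0$.

Now let $\tau\le t-1$ and $j=\max\{0,\lceil2\tau\rceil\}\le2t-2$. Put $y_j=\mathbb P(J\ge j)$ and $m_j=\mathbb E[J\mid J\ge j]$. Since $e(U)$ is at most half the degree sum of $U$,

$$\Phi(\tau)\le\mathbb E(J/2-\tau)_+=y_j(m_j/2-\tau).$$

By the AM–GM inequality,

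$$\tau+\sqrt{2\beta\Phi(\tau)}\le\tfrac12(m_j+\beta y_j).$$

It therefore suffices to show that $m_j+\beta y_j<2t$ for $0\le j\le2t-2$. The cases $j=0$ and $j=1$ are the two hypotheses.

For $j\ge2$, put $k=j-1$, so that $y_j=1-P_k$ and $m_j=\alpha+\alpha p_k/y_j$. Since $\beta<2t-\alpha$, it is enough that

$$\alpha+\frac{\alpha p_k}{P_k(1-P_k)}\le2t.$$

The left side equals $m_j+\alpha p_k/P_k$, and both terms increase with $\alpha$. We may thus take $\alpha=t$, where the inequality is (P2). ∎

### C. The Poisson Inequalities

For (P1), write

$$\frac{t(1-P_{t-2})}\mu=\sum_{k\ge t-2}\frac{t\,p_k}{k+1}\le1-p_{t-3}+\frac{p_{t-2}}{t-1}-\frac{p_t}{t+1}.$$

The right side is below 1 if

$$\frac{(t-1)(t-2)}\mu+\frac{\mu^2}{t(t+1)}>1.$$

Split the first term in half and apply the AM–GM inequality to the three terms. For $t\ge3$, the sum is at least $3\cdot12^{-1/3}>1$.

For (P2), put $H_k=P_k(1-P_k)-p_k$. Then

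$$H_k-H_{k-1}=p_kD_k,\qquad D_k=k/t-P_k-P_{k-1}.$$

We have $D_{k+1}-D_k=1/t-(p_k+p_{k+1})$, and $p_k+p_{k+1}$ is unimodal. Hence $D_k$ cannot fall, rise and fall again, so it cannot take the signs $+,-,+,-$ in this order.

Now $H_0<0$ and $H_k\to0$. If $H_1$ and $H_{2t-3}$ are positive, a negative value between them would produce exactly these signs. It thus suffices to check the two endpoints.

The inequality $H_1>0$ is equivalent to $(1+t)^2<e^t$, which holds for $t\ge3$.

For $k=2t-3$, the inequality $H_k>0$ is equivalent to $A_-(A_+-1)>1$, where

$$A_-=\frac{P_{k-1}}{p_k}=\sum_{a=1}^k\prod_{i=0}^{a-1}\frac{k-i}t,\qquad A_+=\frac{1-P_k}{p_k}=\sum_{a\ge1}\prod_{i=1}^a\frac t{k+i}.$$

For $t=3$, we have $A_-=17/9$, and five terms give $A_+>1.55$, which suffices. In general, $(1+x)^{-1}\ge e^{-x}\ge1-x$ for $x>-1$ gives

$$A_+\ge\sum_{a\ge1}2^{-a}\left(1+\frac{a(5-a)}{4t}\right)=1+\frac1t.$$

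It remains to see that $A_->t$ for $t\ge4$. Direct summation gives $A_->4.02$ for $t=4$ and $A_->6$ for $t=5$. For $t\ge6$, each of the first $t-2$ terms is at least $3/2$, and further positive terms follow. ∎

## Appendix G: Proof of Theorem 4

Put $a=\sqrt{2E_{\mathrm s}/N_0}$, $s=aT$, $p=Q(a)$ and $\Lambda=\log_2(1/p)$, so that $\Lambda$ has order $a^2$. Then $\delta=Q(a+s)$ and $\delta+\epsilon=Q(a-s)$. The standard bounds $-1<(\ln Q)''<0$ and $-(\ln Q)'(x)\ge x$ give

$$e^{-s^2}p^2\le\delta(\delta+\epsilon)\le p^2,\qquad \frac p\delta\ge e^{as},\qquad\frac{\delta+\epsilon}p\ge e^{as-s^2/2}. \tag{17}$$

Both ratios increase with $s$. Hence $s\to0$ whenever either ratio is at most $\Lambda$.

If $\delta+\epsilon>p\Lambda$, then $1-C\ge\epsilon\ge p(\Lambda-1)$. Otherwise, (17) gives

$$1-C\ge(\delta+\epsilon)+\delta(\Lambda-2)\ge(2-o(1))\,p\sqrt\Lambda.$$

The choice $\delta=p/\sqrt\Lambda$ attains this bound, so

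$$1-C_3=(2+o(1))\,p\sqrt\Lambda. \tag{18}$$

*Part a).* Given $(\alpha,\beta)$, choose $T$ such that $\delta=p\sqrt{\alpha/(\beta\Lambda)}$, and let $n=\lfloor\alpha/\delta\rfloor$. Then (17) implies (2), and (18) becomes

$$1-C_3=(2\sqrt{\alpha\beta}+o(1))\,\nu/n.$$

Take $(\alpha,\beta)$ on the ray with erasure share $\sigma_t$, just below $\alpha+\beta=2t$. As in Theorem 3, decoding succeeds, and (1) with $L\gg w$ gives the claim.

*Part b).* Given a transmitted zero, the log-likelihood ratio $\xi$ has density $\varphi_0\,e^{\xi/2-\xi^2/(8a^2)}$, where $\varphi_0\sim p/2$. Put $\iota=\log_2(1+e^{-\xi})$. By dominated convergence,

$$1-C_\infty=\mathbb E\iota\sim c_0p,\qquad\mathbb E[2^{\iota/4}-1]=O(p)$$

for a constant $c_0>0$.

Take a small $\alpha>0$ and $\beta=2t-2\alpha$, so that $\lambda<t$ by (10). Choose $n$ with $n(1-C_\infty)/\nu\to\beta$, and choose $T$ with $\delta=\alpha/n$. Then $p/\delta$ has order $\nu$. The erasure threshold on $|\xi|$, which is $2as$, tends to infinity and is $O(\log\nu)$ by (17). Consequently,

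$$n\epsilon=O(\nu^2),\qquad n\,\mathbb E[\iota;\text{erased}]/\nu\to\beta,\qquad\iota=O(\log\nu)\ \text{on erased bits}.$$

The message sent on an erased bit is independent of that bit's soft value. The proof of Theorem 1a) now carries over with the following replacements.

- In (12), $2^{-E}$ becomes $2^{-I}$, which again sums to 1 over the choices at the pairs carrying "?".
- In Appendix B, $I(\mathbf 0)/\nu$ has mean at most $\beta z(1)+o(1)$ and variance $O(\log\nu/\nu)$.
- In (16), $\mathbb E\,2^{I(\mathbf 0)/4}\le e^{O(\psi\nu)}$. A single "?" contributes less than $\nu/2$ to $I(\mathbf 0)$.

Elsewhere, we used only that $n\epsilon$ is bounded by a polynomial in $\nu$. Hence decoding succeeds. The efficiency tends to $\frac\beta{2t}\cdot\frac L{L+w-1}$, which can be made arbitrarily close to 1.

*Part c).* Both decoders of [4] leave a word with at least $2t+2$ erasures unchanged. The $(2t+2)$-core of the graph of erased bits therefore stays erased. At most $2t+1$ edges per CN lie outside this core, so success requires $\epsilon\le3(1-R)/\nu$.

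Put $\rho=1-R$. By (1), $\nu\ge\log_2(1/\rho)$. The channel coding converse gives $1-C\le\rho$, and hence $\delta=O(\rho/\log(1/\rho))$. Thus

$$p\le\delta+\epsilon=O\big(\rho/\log(1/\rho)\big),$$

and (18) completes the proof. ∎
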